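# PRIVATE EXPERIENCE AND THE PRICE OF ANARCHY IN ONE-ARM BANDIT GAMES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each of $N$ players faces a one-arm bandit. The arms share a type, high or low, and no payoff reveals it conclusively. Actions are observed, and players may stop and resume at will after a compulsory trial of $n$ stages whose payoffs are private. We prove that, as players become patient, total regret in every Nash equilibrium is within a factor $1+O(N/\sqrt n)$ of the first best. This holds if later payoffs are public. It also holds if they remain private, under a condition on bad news that Gaussian payoffs satisfy. Without private experience, the factor can be $N$. The rate in $n$ is sharp for two players with binary payoffs that are public after the trial.

KEYWORDS: Strategic experimentation, one-arm bandit, private payoffs, delay, price of anarchy.

## INTRODUCTION

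FREE RIDING is the central inefficiency in models of strategic experimentation. In Bolton and Harris (1999) and Keller, Rady, and Cripps (2005), payoffs are public and each player holds back in the hope that others will experiment. Good equilibria may exist, but so do very bad ones: Hörner, Klein, and Rady (2022) show that, with frequent actions, the worst equilibrium leaves players no better off than in isolation.

Rosenberg, Solan, and Vieille (2007) made payoffs private, and showed that equilibria are in cutoff strategies when stopping is irreversible. They singled out the game with reversible decisions as the proper multiplayer bandit problem, observed that free riding reappears in it, and left its analysis open.

We ask how much free riding costs once players have some private experience. Our players may stop and resume at will, after a trial of $n$ stages in which everyone operates and sees only her own payoffs. Later payoffs are either all public or all private. We measure losses by *regret*, the shortfall relative to knowing the type of the arm. A lone player's regret grows like $\ln(1/(1-\delta))$ as the discount factor $\delta$ tends to 1. To first order, a planner who pools all observations can make the *total* regret of the group equal to that of one lone player. The ratio of the worst equilibrium total to the planner's total, the *price of anarchy*, thus lies between 1 and $N$ in the limit.

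Our main result is that this ratio is at most $1+CN/\sqrt n$ in the limit, where $C$ depends only on the payoff distributions. If later payoffs are public, we need only that payoffs be inconclusive, with a log-likelihood ratio of finite variance. If they are private, we also need bad news to be unbounded, with a regular tail. A trial that grows arbitrarily slowly with patience therefore makes *every* Nash equilibrium efficient to first order, without transfers or communication. By contrast, the ratio can be $N$ if the trial payoffs are disclosed as well. It is also $N$ if payoffs are private and stopping is irreversible.

The main idea is that private information is incompatible with much delay. Waiting is costly only if the arm is high. A player who has received a bad payoff can behave as if she had received a good one. She then does the same work as her more optimistic self when the arm is low, and minds the waiting a fixed fraction less. If delay were substantial, each of her $n$ private payoffs would thus have a substantial effect on her regret. But $n$ independent variables cannot all have a large effect on one random variable of limited size. A separate argument shows that the group does not experiment too much.

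That privacy can help is known for exponential bandits, where news is conclusive. Heidhues, Rady, and Strack (2015) use cheap talk to construct an efficient equilibrium for optimistic priors. Renault, Solan, and Vieille (2025) dispense with talk and bound the equilibrium amount of experimentation. Dong (2018) and Klein and Wagner (2018) show, in particular equilibria, that initial private information can encourage experimentation or raise welfare. Murto and Välimäki (2011) study aggregation and delay when exit is irreversible. For general Bernoulli arms with private payoffs, Brânzei and Peres (2019) give conditions under which players do strictly better than alone. To our knowledge, no earlier result makes all equilibria nearly efficient once the cost of delay is counted.

Two classical ideas enter the bound on delay. One is the mimicking argument of Myerson (1981), applied to waiting and money burning by Bliss and Nalebuff (1984) and Hartline and Roughgarden (2008). The other is that few independent signals can be pivotal, as in Al-Najjar and Smorodinsky (2000). Here the signals all belong to one player.

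Section 1 contains the model and the results. Section 2 discusses the assumptions. The proofs are in the Appendix.

## 1. MODEL AND RESULTS

### 1.1. *The Game*

There are $N\ge2$ players. Nature draws a common type, which is high with probability $p_0\in(0,1)$ and low otherwise. At each stage $t\ge0$, each player $i$ either *operates* her machine ($a^i_t=1$) or *idles* ($a^i_t=0$). Choices are simultaneous and are then observed by all. Idling pays zero.

Each operation is an *experiment*, and player $i$'s $k$th experiment pays $X^i_k$. Given the type, the $X^i_k$ are i.i.d. Their law is $\overline\mu$, with mean $g>0$, if the type is high, and $\underline\mu$, with mean $-c<0$, if it is low. Payoffs are discounted by $\delta\in(0,1)$.

The first $n\ge0$ stages form the *trial*: everyone must operate, and payoffs are private. Afterward, choices are free and reversible. In the *public regime*, payoffs received after the trial are observed by all. In the *private regime*, each player only ever sees her own payoffs. The private regime with $n=0$ is the game of Rosenberg, Solan, and Vieille (2007, Section 2.1).

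We write $\mathbf P,\mathbf E$ for probability and expectation *given the low type*, and $\overline{\mathbf P},\overline{\mathbf E}$ given the high type.

#### 1.1.1. *Strategies and regret*

A strategy maps a player's observations, together with a private uniform random variable drawn at the outset, to actions. *Equilibrium* means Nash equilibrium.

Let $\gamma^i$ be player $i$'s expected discounted payoff. Knowing the type, she could earn $p_0g/(1-\delta)$. Her *regret* $R^i$ is the difference, divided for convenience by $1-p_0$. With $\ell:=\ln\frac{p_0}{1-p_0}$,

$$R^i=B^i+D^i,\qquad B^i:=c\,\mathbf E\sum_t\delta^ta^i_t,\qquad D^i:=e^{\ell}g\,\overline{\mathbf E}\sum_t\delta^t(1-a^i_t).$$

We call $B^i$ the *experimentation cost* and $D^i$ the *delay cost*. The latter includes the loss from abandoning a high arm forever.

### 1.2. *Main Results*

Assumption A is maintained throughout.

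**ASSUMPTION A:** The laws $\overline\mu$ and $\underline\mu$ are mutually absolutely continuous, and $Z:=\ln(d\overline\mu/d\underline\mu)$ has finite variance under $\underline\mu$.

Assumption B is used only where stated. Let $F$ be the distribution function of $Z$ under $\underline\mu$.

**ASSUMPTION B:** There are $w>0$ and $\kappa\ge1$ such that $F(y-w)\le F(y)/2$ for all $y\le0$, and $F(-y)\ge\exp(-y^\kappa)$ for all large $y$.

Gaussian payoffs with a common variance satisfy both assumptions. Set

$$I:=-\mathbf E[Z]>0,\qquad L:=\ln\frac1{1-\delta},\qquad K:=\frac{cL}{I}.$$

In the *patient limit*, $\delta\to1$ while $N$ and the payoff laws are fixed. The trial length and the prior may be fixed, or may vary with $\delta$ provided that $n=o(L)$ and $\ell=o(L)$. All $o(L)$ terms are uniform over equilibria.

The first result is standard. It identifies $K$ as both the first-best total regret and, to first order, the regret of a lone player (compare Lai and Robbins (1985)).

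**PROPOSITION 1:** (i) *A symmetric equilibrium exists in the private regime. One exists in the public regime if payoffs take finitely many values.*

(ii) *In the patient limit, for any $N\ge1$, every strategy profile with total regret $O(L)$ satisfies $\sum_iB^i\ge K-o(L)$. A planner who sees all payoffs can achieve total regret $K+o(L)$. Each player can secure $R^i\le K+o(L)$ on her own.*

**THEOREM 2—Efficiency:** *Let $n\ge1$. Suppose that the regime is public, or that it is private and Assumption B holds. In the patient limit, every equilibrium satisfies*

$$\sum_{i=1}^NR^i\le\Big(1+\frac{CN}{\sqrt n}\Big)K+o(L),$$

*where $C$ depends only on the payoff laws. In particular, if $n\to\infty$ and $n=o(L)$, total regret is $K+o(L)$ in every equilibrium.*

In the latter case, each player's regret in a symmetric equilibrium is asymptotically $1/N$ of what it would be alone.

Since nobody idles during the trial, Theorem 2 follows by adding the next two bounds. The first holds at a given discount factor, and it asks nothing of the opponents.

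**THEOREM 3—Delay:** *Let $L\ge\max\{1,n,\ell\}$. Suppose that player $i$ uses a best reply to arbitrary strategies of the others, and that her first $k\ge1$ payoffs are private. Then the part of $D^i$ incurred after her $k$th experiment is at most $CL/\sqrt k$, where $C$ depends only on the payoff laws.*

**THEOREM 4—Experimentation:** *Let $n\ge0$. Suppose that the regime is public, or that it is private and Assumption B holds. In the patient limit, every equilibrium satisfies $\sum_iB^i\le K+o(L)$.*

In the public regime, Theorem 4 is easy. In the private regime, it says that actions alone pool the evidence. The reason is an unraveling argument. A very pessimistic player idles indefinitely. An opponent who is much more optimistic than her actions suggest cannot afford to idle along with her for long. Prolonged inactivity therefore reveals the opponents' evidence. This makes idling attractive to a somewhat less pessimistic player, and so on.

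The dependence on $n$ in Theorem 2 cannot be improved in general.

**THEOREM 5—Sharpness:** *Let $N=2$, let the regime be public, and let payoffs take two values. There is $c_0>0$, depending only on the payoff laws, with the following property. For every fixed prior and fixed $n\ge1$, as $\delta\to1$, some equilibrium satisfies*

$$R^1+R^2\ge\Big(1+\frac{c_0}{\sqrt n}\Big)K-o(L).$$

#### 1.2.1. *Games without a trial*

In the private regime, Theorem 3 applies to every $k$, even if $n=0$. Under Assumption B, the only possible first-order inefficiency is thus a failure to get started. Optimistic players start voluntarily.

**COROLLARY 6:** *Let the regime be private, let $n=0$, and let Assumption B hold. Suppose that $\delta\to1$ and $p_0\to1$, with $\ell=o(L)$ and $(1-p_0)L\to0$. Then total regret is $K+o(L)$ in every equilibrium.*

## 2. COMMENTS AND EXTENSIONS

### 2.1. *The Role of the Assumptions*

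Private experience and reversibility are both needed. In the private regime, so is some condition on bad news.

**PROPOSITION 7:** *Fix the prior and $n$, and let $\delta\to1$.*

(i) *Suppose that the regime is private and $n=0$. Alternatively, suppose that payoffs take finitely many values and are all public, including those of the trial. Then some equilibrium has total regret $NK+o(L)$.*

(ii) *If the regime is private and a player who idles can never resume, every equilibrium has total regret $NK+o(L)$.*

(iii) *If the regime is private and $Z\ge-\bar z$, some equilibrium has total regret at least $(NI/\bar z)K-o(L)$.*

Assumption A excludes exponential bandits with conclusive breakthroughs. In that model, all players leave the trial with the same belief when the arm is low. The dispersion that drives Theorem 3 is absent.

### 2.2. *Communication*

The proofs of Theorem 3, and of Theorem 4 for the public regime, apply unchanged if players can also exchange costless, unverifiable messages. Theorem 2 for the public regime therefore extends to that setting. Talk cannot recreate the common belief that sustains the delay in Proposition 7(i).

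### 2.3. *Limitations*

Our upper bounds cover all Nash equilibria, and hence every refinement. The inefficient equilibria of Theorem 5 and Proposition 7(i) and (iii) use the threat to idle forever, and we do not claim that they are sequentially rational.

Theorem 2 concerns the leading term of regret. It does not assert efficiency at a fixed discount factor, and it does not determine how the work is shared in asymmetric equilibria. We do not know whether the rate $n^{-1/2}$ is attained in the private regime under Assumption B.

## APPENDIX

The letter $C$ denotes constants that may change from line to line. In Lemma 8 and in the proof of Theorem 3, they depend only on the payoff laws. We write $S^i_k:=\sum_{m\le k}Z(X^i_m)$, and $\nu^i_t$ for the number of experiments that $i$ makes before stage $t$. We often use the maximal inequality: a nonnegative supermartingale that starts at $a$ ever reaches $b$ with probability at most $a/b$.

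### A: BELIEFS AND REGRET

#### A.1. *Basic Bounds*

Let $v(x)$ be the least regret of an unconstrained lone player whose log-odds on the high type are $x$. It is concave in $e^x$, being an infimum of affine functions. Moreover,

$$v(x)\le\min\Big\{ge^{x+L},\ \frac cI(x+L)^++C\Big\}.\tag{1}$$

The first term is the cost of idling forever. For the second, when $x+L>0$, operate until the sum of the new log-likelihood ratios falls below $-(x+L)$, and then stop for good. The expected overshoot is at most $\mathbf E[Z^2]/I$ (Lorden (1970)), so Wald's identity bounds the experimentation cost. A high arm is abandoned with probability at most $e^{-(x+L)}$, so the delay cost is at most $g$.

If idling attains the minimum in the Bellman equation, then $v(x)=ge^{x+L}$. By (1), there is thus a constant $C_1$ such that

$$v(x)=c+\delta\,\mathbf E\,v(x+Z)\qquad\text{whenever }x\ge-L+C_1.\tag{2}$$

Now fix a profile and a player, and drop her index. Let $\mathcal G_t$ be her information at the start of stage $t$, including her randomizing variable, and let $x_t$ be her posterior log-odds. Then $e^{x_t-\ell}$ is the density of $\overline{\mathbf P}$ with respect to $\mathbf P$ on $\mathcal G_t$, and it is a $\mathbf P$-martingale. Hence $R=\mathbf E[Y]$, where

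$$Y:=\sum_t\delta^ty_t,\qquad y_t:=ca_t+ge^{x_t}(1-a_t).$$

Her continuation regret is $W_t:=\mathbf E[\sum_{s\ge t}\delta^{s-t}y_s\mid\mathcal G_t]$.

**LEMMA 8:** *Let $L\ge\max\{1,n,\ell\}$, and let the player use a best reply. Almost surely, for all $t\ge n$, one has $W_t\le v(x_t)$ and:*

(a) *if she operates at $t$, then $x_t\ge-L-C$;*

(b) *if she idles at $t$, then $W_t\le CL$.*

*In addition,* (c) $\mathbf E[Y^2]^{1/2}\le CL$.

PROOF: On any event in $\mathcal G_t$, she can switch to a lone player's policy. Hence $W_t\le v(x_t)$. If she operates, then $c\le W_t\le ge^{x_t+L}$, which gives (a). If she idles, then $x_t\le\ln(W_t/g)$, and the second term in (1) gives (b).

By (b), $Y':=\sum_{t\ge n}\delta^ty_t$ is bounded. Let $W^*:=\sup_{t\ge n}W_t$. Since $\mathbf P(\sup_tx_t\ge\ell+u)\le e^{-u}$, (1) gives $\|W^*\|_2\le CL$. Next,

$$\mathbf E[Y'^2]\le2\,\mathbf E\sum_{t\ge n}\delta^ty_t\,\delta^tW_t\le2\|Y'\|_2\|W^*\|_2.$$

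Since $Y\le cn+Y'$, (c) follows. *Q.E.D.*

#### A.2. *Proof of Proposition 1*

(i) In both cases, there are finitely many public histories $h$ of each length. Represent a strategy of player $j$ by the functions $r^j_h$ that give, as a function of her private payoffs, the probability that she plays her part of $h$. These functions take values in $[0,1]$ and are subject to linear measurability and additivity constraints. They form a convex set that is compact in the product of the weak\* topologies.

Each payoff is a uniformly convergent sum of constants times $\prod_j\mathbf E[r^j_h]$ or $\prod_j\overline{\mathbf E}[r^j_h]$. It is therefore continuous, and affine in each strategy. Label each player's opponents cyclically. Glicksberg's (1952) theorem, applied to the best replies against a common strategy, yields an equilibrium in which all use the same strategy. The argument also applies if actions are prescribed after some public histories.

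(ii) The policy behind (1), run on a player's own post-trial payoffs or on everyone's, gives the two upper bounds.

For the lower bound, fix $\varepsilon\in(0,1/2)$ and let $T:=\lfloor\varepsilon e^L\rfloor$, so that $\delta^T\ge1-\varepsilon$. Let $\Gamma$ be the event that at most $(1-2\varepsilon)L/I$ experiments are made in total before $T$. By the strong law, $\max_{k\le L/I}|S^j_k+Ik|=o(L)$ in probability. Hence

$$\overline{\mathbf P}(\Gamma)=\mathbf E\Big[\exp\Big(\sum_jS^j_{\nu^j_T}\Big);\Gamma\Big]\ge e^{-(1-\varepsilon)L}\big(\mathbf P(\Gamma)-o(1)\big).$$

Also, $D^i\ge e^\ell g(1-\varepsilon)(T-L/I)\overline{\mathbf P}(\Gamma)$. If $D^i=O(L)$, it follows that $\mathbf P(\Gamma)\to0$. Thus $\sum_iB^i\ge(1-\varepsilon)(1-2\varepsilon)K-o(L)$. *Q.E.D.*

### B: PROOF OF THEOREM 3

We drop the player's index. Let

$$\Delta_m:=\sum_t\delta^tge^{x_t}(1-a_t)\mathbf 1_{\{\nu_t\ge m\}}.$$

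We must bound $\mathbf E[\Delta_k]$. Note that $\Delta_k\le\Delta_m\le Y$ for $m\le k$.

Since $\overline\mu\ne\underline\mu$, $Z$ is not constant. Choose $z_0<z_1$ such that the sets of payoffs $G':=\{Z\le z_0\}$ and $G:=\{Z\ge z_1\}$ both have positive probability. Let $\alpha:=1-e^{z_0-z_1}>0$.

**STEP 1:** *Mimicking.* Fix $m\le k$. The payoff $X_m$ is private, so it affects the play only through the player's own strategy. Substitute a number $\xi$ for $X_m$ in the play, integrate over all other variables, and set

$$b(\xi):=c\,\mathbf E\sum_t\delta^ta_t,\qquad d(\xi):=e^\ell g\,\overline{\mathbf E}\sum_t\delta^t(1-a_t)\mathbf 1_{\{\nu_t\ge m\}}.$$

The delay cost $d_0$ incurred before the $m$th experiment does not depend on $\xi$. On $\{\nu_t\ge m\}$ the player knows $X_m$, so a change of measure gives

$$\mathbf E[\Delta_m\mid X_m=\xi]=e^{Z(\xi)}d(\xi),\qquad\mathbf E[Y\mid X_m=\xi]=d_0+b(\xi)+e^{Z(\xi)}d(\xi).$$

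Consider the following deviation. Whenever $X_m=\xi\in G'$, the player draws $\xi'$ independently from $\underline\mu(\cdot\mid G)$ and continues as if she had received $\xi'$. In the expression of her regret as a $\underline\mu$-integral, the integrand at $\xi$ becomes the average over $\xi'$ of

$$d_0+b(\xi')+e^{Z(\xi)}d(\xi')\le d_0+b(\xi')+(1-\alpha)e^{Z(\xi')}d(\xi').$$

The deviation is not profitable. Therefore

$$\alpha\,\mathbf E[\Delta_m\mid X_m\in G]\le\mathbf E[Y\mid X_m\in G]-\mathbf E[Y\mid X_m\in G'].\tag{3}$$

**STEP 2:** *Averaging.* Let $\eta_m:=\mathbf 1_{\{X_m\in G\}}/\underline\mu(G)-1$, and define $\eta'_m$ likewise from $G'$. Since $\Delta_k\le\Delta_m$, (3) implies

$$\alpha\,\mathbf E[\Delta_k(1+\eta_m)]\le\mathbf E[Y(\eta_m-\eta'_m)].$$

The pairs $(\eta_m,\eta'_m)$ are independent, centered, and bounded. Their averages $\bar\eta,\bar\eta'$ over $m\le k$ thus have $L^2$-norm at most $C/\sqrt k$. Averaging the last inequality and using $0\le\Delta_k\le Y$, we obtain

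$$\alpha\,\mathbf E[\Delta_k]\le\|Y\|_2\big(2\|\bar\eta\|_2+\|\bar\eta'\|_2\big)\le\frac{CL}{\sqrt k}$$

by Lemma 8(c). *Q.E.D.*

### C: PROOF OF THEOREM 4

Fix an equilibrium and $\varepsilon\in(0,1/2)$. Constants may now depend on $N$ and $\varepsilon$, and $L$ is large. Let

$$\Omega^j:=\{S^j_k\le-(1-\varepsilon)Ik+\varepsilon L\ \text{ for all }k\ge0\}.$$

Since $\mathbf E[e^Z]=1$ and $\mathbf E[Z]=-I$, there is $s_0\in(0,1]$ with $\mathbf E[e^{s_0(Z+(1-\varepsilon)I)}]\le1$. Set $\beta:=s_0\varepsilon/4$. By the maximal inequality, $\Omega^j$ fails with probability at most $e^{-4\beta L}$.

Let $T:=\lceil e^L\ln L\rceil$, so that $L^{-2}\le\delta^T\le L^{-1}$. By Lemma 8 and (1), the stages from $T$ on contribute $O(1)$ to regret. By Lemma 8(c), an event of probability $o(1)$ contributes $o(L)$. Since $\varepsilon$ is arbitrary, it suffices to prove that

$$\sum_j\nu^j_T\le\frac{(1+6N^2\varepsilon)L}{(1-\varepsilon)I}+o(L)\qquad\text{with }\mathbf P\text{-probability }1-o(1).\tag{4}$$

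#### C.1. *The Public Regime*

Let $V_t$ be the sum of the log-likelihood ratios disclosed before stage $t\ge n$. Then

$$e^{x^i_t}=e^{\ell+V_t}\,\mathbf E\Big[\exp\Big(\sum_jS^j_n\Big)\,\Big|\,\mathcal G^i_t\Big].\tag{5}$$

The last factor is a martingale with mean one. With probability $1-o(1)$, it stays below $L$ for every $i$, all the $\Omega^j$ hold, and $\sum_jS^j_n\ge-\varepsilon L$. On this event, by Lemma 8(a), an experiment at stage $t\ge n$ requires

$$-L-o(L)\le V_t\le-(1-\varepsilon)I\sum_j\nu^j_t+(N+1)\varepsilon L.$$

This proves (4).

#### C.2. *The Private Regime: Preliminaries*

For a public history $h$, let $A^j(h)$ be the event that $j$'s strategy produces her actions in $h$ when the others act as in $h$. This event depends only on her *private data*: her randomizing variable and her first $\nu^j(h)$ payoffs. History $h$ occurs exactly on $\bigcap_jA^j(h)$. Given $h$ and the type, the players' private data are therefore independent.

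Write $z^j:=S^j_{\nu^j(h)}$ and

$$\lambda^j(h):=\ln\frac{\overline{\mathbf P}(A^j(h))}{\mathbf P(A^j(h))}=\ln\mathbf E[e^{z^j}\mid A^j(h)].$$

Player $j$'s log-odds at $h$ are $x^j(h)=\ell+z^j+\sum_{l\ne j}\lambda^l(h)$.

Let $\rho^i(h,y)$ be the least continuation regret that $i$ can obtain at $h$ when $z^i=y$. It is nondecreasing in $y$. At every history of positive probability, her equilibrium continuation regret equals $\rho^i(h,z^i)$ almost surely. In particular, she operates at $h$ only if $\rho^i(h,z^i)\ge c$.

Define

$$\chi^j(h):=e^{4\beta L}\,\mathbf P(\Omega^j\text{ fails}\mid A^j(h))+e^{\lambda^j(h)}.$$

As long as $j$ follows her strategy, $\chi^j$ is a $\mathbf P$-martingale along the play, whatever the others do. It starts at no more than 2. Call $h$ *regular* if it has positive probability and $\chi^j(h)\le L$ for all $j$. With probability at least $1-2N/L$, every history along the play is regular.

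Fix a player $i$ and a regular history $h$, longer than $n$, in whose last stage $i$ operated. Let $u(h)$ be the essential infimum, given $A^i(h)$, of $S^i_{\nu^i(h)-1}$, her log-likelihood ratio before that experiment. It is finite by Lemma 8(a). Set

$$\bar y(h):=\min\Big\{0,\,-L+(1-\varepsilon)I\sum_{j\ne i}\nu^j(h)\Big\}-2N\varepsilon L,\qquad y_*(h):=\min\{u(h)+\beta L,\ \bar y(h)\}.$$

The *idle continuation* $(h^s)_{s\ge0}$ starts from $h^0=h$. In it, $i$ idles forever and the others follow their strategies. Probabilities that refer to it are conditional on $h$. Let

$$r(y):=\rho^i(h,y),\qquad\sigma(y):=\inf\{s:\rho^i(h^s,y)\ge c\}.$$

Any plan of player $i$ either operates before $\sigma(y)$ or reaches $h^{\sigma(y)}$. In both cases, it incurs a regret of at least $c$, counted from a stage no later than $\sigma(y)$. Hence

$$c\,\mathbf E[\delta^{\sigma(y)}]\le r(y).\tag{6}$$

#### C.3. *The Private Regime: Unraveling*

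**LEMMA 9:** *For $L$ large, uniformly in $h$, one has $r(y_*(h))\le e^{-\beta L/3}$.*

PROOF: Let $y$ satisfy $-3L\le y\le u(h)$ and $y':=y+\beta L\le\bar y(h)$. Steps 1–3 establish that

$$r(y')\le CL\,r(y)+e^{-\beta L/2}.\tag{7}$$

**STEP 1:** *What the others infer.* Let $M:=(5L)^\kappa$ and $A_y:=A^i(h)\cap\{z^i\le y\}$. Given $A^i(h)$, we can write $z^i=z^-+Z$, where $z^-\ge u(h)\ge y$ and $Z$ is independent of $z^-$.

By regularity, $z^-\le\varepsilon L$ with conditional probability at least $1/2$. The second part of Assumption B gives $\mathbf P(A_y\mid A^i(h))\ge F(-4L)/2\ge e^{-M}$. The first part gives $\mathbf P(z^i>y-w\mid A_y)\ge1/2$.

By induction on $s\le\sigma(y)$, the history $h^s$ has positive probability in equilibrium, and $A^i(h^s)\supseteq A_y$ up to a null set. Indeed, for $s<\sigma(y)$, player $i$ does not operate at $h^s$ when $z^i\le y$. On the rest of $A^i(h^s)$, one has $z^i>y$. Thus, for $s\le\sigma(y)$,

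$$\mathbf P(A^i(h^s)\mid A^i(h))\ge e^{-M},\qquad y-w-\ln2\le\lambda^i(h^s)\le\lambda^i(h)+M\le2M.\tag{8}$$

Since these histories have positive probability, Lemma 8 applies to the other players there.

**STEP 2:** *A plan for $z^i=y'$.* Let $\sigma$ be the first $s$ at which one of the following occurs:

1. $s=\sigma(y)$;
2. $\chi^j(h^s)>e^{\beta L}$ for some $j\ne i$;
3. some $j\ne i$ has made more than $M^2$ experiments since $h$.

The plan is to idle until $\sigma$ and then act as a lone player.

The second event has probability at most $NLe^{-\beta L}$. If $\sigma$ is triggered by the third, then $j$ operated at $h^{\sigma-1}$ after at least $M^2$ experiments. Lemma 8(a) and (8) give $z^j\ge-CM$ at that history, so $\Omega^j$ fails. This has probability at most $NLe^{-4\beta L}$. By (6),

$$\mathbf E[\delta^\sigma]\le r(y)/c+2NLe^{-\beta L}.$$

Player $i$'s log-odds are $\xi(h^s):=\ell+y'+\sum_{j\ne i}\lambda^j(h^s)$. They are at most $-\varepsilon L$ for $s=0$ and for all $s<\sigma$. The process $e^{\xi(h^s)}$ is a martingale, and $v(x)\le CL+Ce^x$ by (1). Her regret from $\sigma$ on is therefore at most

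$$CL\,\mathbf E[\delta^\sigma]+Ce^{-\varepsilon L}\le CL\,r(y)+CL^2e^{-\beta L}.\tag{9}$$

**STEP 3:** *The cost of waiting.* It remains to bound $g\,\mathbf E\sum_{s<\sigma}\delta^se^{\xi(h^s)}$. Say that $j\ne i$ is a *possible optimist* at $h^s$ if, with positive probability given $A^j(h^s)$,

$$z^j>\lambda^j(h^s)+3\beta L-\ln2.\tag{10}$$

Let $s<\sigma$, so that $\Omega^j$ fails with probability at most $e^{-3\beta L}$ given $A^j(h^s)$. If $j$ is not a possible optimist, then splitting the expectation that defines $\lambda^j$ according to $\Omega^j$ gives

$$e^{\lambda^j(h^s)}\le e^{-(1-\varepsilon)I\nu^j(h)+\varepsilon L}+\tfrac12e^{\lambda^j(h^s)}.$$

If there is no possible optimist, these inequalities and $y'\le\bar y(h)$ yield $\xi(h^s)\le-L-\varepsilon L$. All such stages together cost at most $ge^{-\varepsilon L}$.

To handle the other stages, divide time into *spells*. The first starts at $s=0$. A new spell starts at $s$ if someone operated at the preceding stage, or if $\mathbf P(A^i(h^s))$ is less than half of its value at the start of the current spell. By (8) and the definition of $\sigma$, at most $NM^2$ spells start before $\sigma$. The first stage of each costs at most $ge^{-\varepsilon L}$.

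Consider a spell that starts at history $f$. Let $f^q$ be $f$ followed by $q\ge1$ stages in which everyone idles. The idle continuation moves from $f$ to $f^q$ with probability

$$Q_q:=\prod_{l\ne i}\mathbf P(A^l(f^q)\mid A^l(f)).$$

Suppose that $f^q$ belongs to the spell, precedes $\sigma$, and has a possible optimist $j$. Take private data of $j$ in $A^j(f^q)$ for which (10) holds at $f^q$ and Lemma 8(b) holds at $f$. With these data, $j$ idles for $q$ stages after $f$ if all the others do. Since $\sum_{s<q}\delta^s\ge q\delta^{q/2}$,

$$\begin{aligned}CL&\ge gq\delta^{q/2}\,e^{x^j(f)}\prod_{l\ne j}\overline{\mathbf P}(A^l(f^q)\mid A^l(f))\\&=gq\delta^{q/2}\,e^{x^j(f^q)}\prod_{l\ne j}\mathbf P(A^l(f^q)\mid A^l(f))\ \ge\ \tfrac12gq\delta^{q/2}\,e^{x^j(f^q)}Q_q.\end{aligned}$$

The last inequality holds because the factor with $l=i$ is at least $1/2$ within a spell. By (8) and (10),

$$x^j(f^q)-\xi(f^q)=\big(z^j-\lambda^j(f^q)\big)+\big(\lambda^i(f^q)-y'\big)\ge2\beta L-C.$$

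Hence $\delta^qQ_qe^{\xi(f^q)}\le CLe^{-2\beta L}\delta^{q/2}/q$. Since $\sum_{q\ge1}\delta^{q/2}/q\le L+\ln2$, these stages cost at most $CL^2e^{-2\beta L}$ in expectation, given that the spell starts at $f$.

The total cost of waiting is thus at most

$$ge^{-\varepsilon L}+NM^2\big(ge^{-\varepsilon L}+CL^2e^{-2\beta L}\big).$$

As $M$ is polynomial in $L$, this bound and (9) prove (7).

**STEP 4:** *Iteration.* For $y\le-2L$, (1) and regularity give $r(y)\le e^{-L/2}$. This settles the case $y_*(h)\le-2L$. Otherwise, let $J$ be the least integer with $y_*(h)-J\beta L\le-2L$. Then $J\le2/\beta+1$, and (7) applies to $y=y_*(h)-m\beta L$ for $m=1,\dots,J$. Therefore

$$r(y_*(h))\le(CL)^{J+1}e^{-\beta L/2}\le e^{-\beta L/3}.$$

*Q.E.D.*

#### C.4. *The Private Regime: Conclusion*

For $k>n$, let $u_k$, $\bar y_k$, and $y_{*k}$ be the values of $u$, $\bar y$, and $y_*$ at the history that follows player $i$'s $k$th experiment. Given that this history is regular, (6) and Lemma 9 show that $\sigma(y_{*k})\le T$ has probability at most $L^2e^{-\beta L/3}/c$.

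Actual play agrees with the idle continuation until $i$'s next experiment. Suppose that $\sigma(y_{*k})>T$ and that this experiment takes place before stage $T$. It is then made at a history where $i$ operates only if $z^i>y_{*k}$. Hence

$$u_{k+1}\ge\min\{u_k+\beta L,\ \bar y_k\}.\tag{11}$$

With probability $1-o(1)$, then, all the $\Omega^j$ hold, all histories are regular, and (11) holds for every $i$ and every $n<k\le L^2$ such that experiment $k+1$ precedes $T$. We work on this event. There, Lemma 8(a) gives $u_k\ge-2L$. Also, $u_{k+1}\le S^i_k$ almost surely.

Call $i$'s $k$th experiment *surplus* if, at the history $h$ that follows it,

$$(1-\varepsilon)Ik>3N\varepsilon L\qquad\text{and}\qquad(1-\varepsilon)I\sum_j\nu^j(h)>(1+3N\varepsilon)L.$$

Her first surplus experiment has index between $n+1$ and $CL$, and all her later ones are surplus too. For a surplus experiment, $\Omega^i$ implies $S^i_k<\bar y_k<0$. If another experiment of hers follows before $T$, then $u_{k+1}<\bar y_k$, so (11) forces

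$$u_k+\beta L\le u_{k+1}<0.$$

Each player therefore makes at most $2/\beta+1$ surplus experiments before $T$. The remaining experiments of all players number at most $(1+3N\varepsilon+3N^2\varepsilon)L/((1-\varepsilon)I)$. This proves (4). *Q.E.D.*

#### C.5. *Proof of Corollary 6*

Fix $k$, and let $\Gamma$ be the event that $i$ idles before stage $k$. Then $e^\ell g\delta^k\,\overline{\mathbf P}(\Gamma)\le R^i=O(L)$. Since $Le^{-\ell}\to0$, we get $\overline{\mathbf P}(\Gamma)\to0$.

The event $\Gamma$ depends only on the randomizing variables and on each player's first $k$ payoffs. The two laws of these variables are equivalent and do not depend on $\delta$, so $\mathbf P(\Gamma)\to0$. By Lemma 8(c) and Theorem 3,

$$D^i\le\mathbf E[Y;\Gamma]+CL/\sqrt k=o(L)+CL/\sqrt k.$$

Since $k$ is arbitrary, $D^i=o(L)$. Theorem 4 and Proposition 1 complete the proof. *Q.E.D.*

### D: PROOF OF THEOREM 5

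Let $V_t$ be as in Section C.1. Since $Z$ is bounded and $n$ is fixed, (5) shows that $x^i_t=V_t+O(1)$ under any strategy profile. In this section, $O(\cdot)$ and $o(\cdot)$ terms may depend on $n$ and the prior, but $C$ may not.

**STEP 1:** *A restricted game.* After the trial, play goes through four phases.

1. Both players must operate until $V_t\le-2\sqrt L$.
2. Choices are free until the first stage at which someone operates. Whoever operates at that stage is a *leader*.
3. While $-L+\sqrt L<V_t<-\sqrt L$, leaders must operate and a nonleader must idle.
4. Once $V_t$ leaves this interval, choices are free forever.

Phase 1 involves no choice. Each history at which Phase 2 starts thus defines a symmetric game, and we select a symmetric equilibrium of each (Section A.2). We extend these strategies to the original game: if one player violates a restriction, the other idles forever.

**STEP 2:** *Violations do not pay.* From any history, a player can secure $v(x_t)$ without a violation. She does so by complying, operating in Phase 2, and acting as a lone player in Phase 4. Indeed, at each stage before Phase 4, her cost $y_t$ is at most $c$ and she sees at least one new payoff. By (2) and concavity,

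$$y_t+\delta\,\mathbf E[v(x_{t+1})\mid\mathcal G_t]\le v(x_t).$$

For a nonleader in Phase 3, $y_t=o(1)$, so she secures $v(x_t)-c/2$.

Consider a first violation, at log-odds $x$. Let $\tilde x$ be $x$ updated by the opponent's payoff at that stage, if there is one. By (2), operating and then obtaining $v$ yields $\mathbf E\,v(\tilde x)$.

A player who must operate can therefore secure $\mathbf E\,v(\tilde x)$. By idling, her regret is at least $ge^x+\delta\,\mathbf E\,v(\tilde x)$. This is no smaller, because $(1-\delta)\mathbf E\,v(\tilde x)\le ge^x$ by (1).

A player who must idle has regret at least $\mathbf E\,v(\tilde x)$ if she operates. Since $Z$ takes one positive and one negative value, Phase 3 continues with probability at least some constant $p>0$. By complying, she secures $o(1)+\delta\,\mathbf E\,v(\tilde x)-\delta pc/2$, which is smaller.

The extended profile is thus an equilibrium for $L$ large.

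**STEP 3:** *The work is unevenly allocated.* Condition on a history at which Phase 2 starts, and count time from there. All estimates are uniform in this history.

Let $\tau$ be the stage at which a player plans to operate if her opponent has not yet done so. Let $b$ and $d$ be her expected experimentation and delay costs from now on, given her private data. Primes denote the opponent's variables, which are independent copies under $\mathbf P$. Set

$$\psi(t):=\delta^t\big(\mathbf P(\tau'>t)+\tfrac12\mathbf P(\tau'=t)\big),\qquad\psi(\infty):=0.$$

Phase 3 ends at its upper boundary with probability $O(e^{-\sqrt L})$. By Wald's identity, it contains $L/I+o(L)$ experiments in expectation, and discounting within it is negligible. Its delay cost is $o(1)$. By Lemma 8 and (1), expected regret in Phase 4 is $o(L)$. Hence

$$b=K\psi(\tau)+o(L).$$

A player with $\tau=t$ could wait one more stage, and then act as a lone player in Phase 4. This lowers her regret by at least

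$$K\big(\psi(t)-\psi(t+1)\big)-o(L)\ge\tfrac12K\delta^t\,\mathbf P(\tau=t)-o(L).$$

Thus $\sup_t\delta^t\mathbf P(\tau=t)\to0$.

Next, let $t_1:=\lceil e^{L/2}\rceil$, so that $\delta^{t_1}\to1$. Log-odds in Phase 2 exceed $-3\sqrt L$. Therefore

$$\mathbf P(\tau\ge t_1)^2\,t_1\delta^{t_1}ge^{-3\sqrt L}\le\mathbf E[d]=O(L),$$

and $\mathbf P(\tau\ge t_1)\to0$. It follows that $\psi(\tau)$ converges in law to the uniform distribution on $[0,1]$. Consequently,

$$\mathbf E|b-b'|=K/3+o(L).\tag{12}$$

**STEP 4:** *An uneven allocation requires delay.* Let $J$ be the number of the player's trial payoffs that carry the higher value of $Z$. It is binomial. Optimality implies that $b+d$ is a nondecreasing function $\rho(J)$. A player with $J=j+1$ can mimic one with $J=j$, so

$$0\le\rho(j+1)-\rho(j)\le C\,\mathbf E[d\mid J=j].$$

By log-concavity, $\mathbf P(J\le j)/\mathbf P(J=j)$ increases with $j$, and $\mathbf P(J>j)/\mathbf P(J=j)$ decreases. At the mode, both ratios are at most $C\sqrt n$. Thus $\mathbf P(J\le j)\mathbf P(J>j)\le C\sqrt n\,\mathbf P(J=j)$ for every $j$, and

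$$\mathbf E|\rho(J)-\rho(J')|=2\sum_{j<n}\big(\rho(j+1)-\rho(j)\big)\mathbf P(J\le j)\mathbf P(J>j)\le C\sqrt n\,\mathbf E[d].$$

Since $|b-b'|\le|\rho(J)-\rho(J')|+d+d'$, (12) gives $\mathbf E[d]\ge K/(C\sqrt n)-o(L)$.

Phase 1 lasts $O(\sqrt L)$ stages in $\mathbf P$-expectation, so the same lower bound holds for $D^i$. Finally, $B^1+B^2\ge K-o(L)$ by Proposition 1. *Q.E.D.*

### E: PROOF OF PROPOSITION 7

In each case, a player can secure regret $K+o(L)$ with a stopping rule. Only the lower bounds need proof.

(i) First let $n=0$. Take a symmetric equilibrium, with payoff $\gamma$. Let $\gamma_0\le\gamma$ be a lone player's optimal payoff, which is positive for $\delta$ near 1. Let $t_0$ be the largest integer with $\delta^{t_0}\gamma\ge\gamma_0$.

Let everyone idle for $t_0$ stages and then play this equilibrium. If someone operates earlier, the others idle forever. Such a deviation yields at most $\gamma_0$, so the profile is an equilibrium. Its payoff is below $\gamma_0/\delta\le\gamma_0+g/\delta$. Each player's regret is thus $K+o(L)$, by Proposition 1 with $N=1$.

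If there is a public trial, apply this construction after each of its finitely many outcomes.

(ii) Let $t_0:=\lfloor(1-2\varepsilon)L/I\rfloor$. Each regret is $O(L)$, so the $\overline{\mathbf P}$-probability that anyone stops before $t_0$ is $O(Le^{-L})$.

Let $\Gamma^j$ be the event that $j$ would stop before $t_0$ if all the others kept operating. On $\Gamma^j$, someone does stop before $t_0$. Moreover, $\Gamma^j$ depends only on $j$'s randomizing variable and her first $t_0$ payoffs. Hence

$$\mathbf P(\Gamma^j)\le\mathbf P\big(S^j_{t_0}<-(1-\varepsilon)L\big)+e^{(1-\varepsilon)L}\,\overline{\mathbf P}(\Gamma^j)\to0.$$

Thus $B^i\ge(1-2\varepsilon)K-o(L)$ for every $i$ and every $\varepsilon\in(0,1/2)$.

(iii) Let $t_0:=\lfloor(L-\sqrt L)/\bar z\rfloor$, and take an equilibrium of the game whose trial has length $t_0$. Use it in the original game, with the provision that if someone idles before $t_0$, the others idle forever.

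A player who idles at $t<t_0$ learns nothing from the others, so her continuation regret is at least $v(x_t)$. Her log-odds stay above $\ell-L+\sqrt L$ until $t_0$. By (2), she can therefore secure $v(x_t)$ by complying. The profile is an equilibrium, and $B^i\ge cL/\bar z-o(L)$ for every $i$. *Q.E.D.*
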